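# A square-root law for convex-constrained monotone equations built from small monotone elements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex-constrained equations whose mapping is the sum of a known monotone Lipschitz part and $m$ unknown monotone Lipschitz elements, each with $s$ variables. The cost is the number of sweeps. A sweep evaluates every element once, at arbitrary points, and all other computation is free. We give a deterministic derivative-free method that finds a feasible point with residual at most $\varepsilon$ in $O(s^5\sqrt m\,\log^3(2smLR/\varepsilon))$ sweeps, where $L$ is the Lipschitz constant and $R$ bounds the initial distance to a solution. No error bound, symmetry or differentiability is assumed. We then prove that the exponent $1/2$ cannot be lowered uniformly in $s$. For every $\delta\in(0,1/2)$ there is an element size $s=O(\delta^{-3})$ for which, when $m$ is large, every randomized method needs more than $m^{1/2-\delta}$ sweeps at accuracy $\varepsilon=LR/(6m)$. The hard problems are block-diagonal gradient equations on a known polytope, and they remain hard when Jacobians are supplied.

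**Keywords:** monotone equations; convex constraints; partial separability; derivative-free method; oracle complexity

**Mathematics Subject Classification:** 47H05, 65H10, 65K05, 90C56, 90C60

## 1. Introduction

Consider the system

$$E(x)=0,\qquad x\in P, \tag{1.1}$$

where $P\subseteq\mathbb R^n$ is closed and convex and $E:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. Derivative-free methods for (1.1) usually build on the projection step of Solodov and Svaiter [2]. Abdullahi et al. [1] combine this step with a diagonal model of the Jacobian, namely the scalar matrix closest to Broyden's update in the Frobenius norm. Their linear rate requires an error bound, and it deteriorates with the conditioning of the problem.

This raises the question of how much diagonal or block-diagonal models can achieve. They are most plausible when the unknown nonlinearity itself comes in small pieces:

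$$E(x)=M(x)+\sum_{i=1}^m A_i^\top F_i(A_ix). \tag{1.2}$$

Here $P$, the monotone mapping $M$ and the matrices $A_i\in\mathbb R^{s\times n}$ are known. The monotone *elements* $F_i:\mathbb R^s\to\mathbb R^s$ are unknown. In a *sweep*, a method chooses arbitrary points $z_1,\dots,z_m\in\mathbb R^s$ and receives $F_1(z_1),\dots,F_m(z_m)$. If the $A_i$ select disjoint blocks of coordinates, a sweep is exactly one evaluation of $E$, possibly outside $P$. We ask how many sweeps are needed for high accuracy, regardless of conditioning.

Sparse finite differences [3] and partitioned quasi-Newton updates [4] exploit such structure, but their fast rates are local and require smoothness. Cutting-plane methods apply to monotone problems [5], but their evaluation bounds grow at least linearly with the dimension.

More is known when the elements are gradients. Dong et al. [6] minimize a sum of small convex functions with a nearly linear total number of element queries, selected adaptively. They also explain that interior-point methods with universal barriers [7] take about $\sqrt m$ iterations when $s$ is bounded, each querying all elements. Those barriers are built from epigraphs of potentials, which general monotone elements do not have.

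Lower bounds are known for parallel convex optimization [8–10] and for higher-order fixed-point methods [11]. Their hard instances couple a growing number of variables in an unknown way, so they do not apply to (1.2) with bounded $s$. To our knowledge, it was not known whether a bound sublinear in $m$ holds for monotone elements. Nor was it known whether the square root is necessary, even for gradients.

Our contributions are as follows.

- If $M$ and all elements are monotone and Lipschitz and (1.1) is solvable, then $O(s^5\sqrt m\,\log^3(2smLR/\varepsilon))$ sweeps suffice, independently of $n$ (Theorem 3.7).
- For each $\delta\in(0,1/2)$ there is $s=O(\delta^{-3})$ for which more than $m^{1/2-\delta}$ sweeps are necessary when $m$ is large and $LR/\varepsilon=6m$. This holds for randomized methods, for gradient elements on disjoint blocks, and with derivatives available (Theorem 4.3).
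- Consequently, the exponent $1/2$ in the interior-point round count for decomposable convex minimization over a known polytope cannot be improved uniformly in the element size (Corollary 5.1).

Several ingredients are borrowed. We use Minty's parametrization [12] and a step of Peaceman–Rachford type [13]. We also use accuracy certificates [5] and the Steiner point of nested convex bodies [14]. The inner loop is closely related to the $\widetilde O(N^{-2})$ rate for monotone operators in mismatched geometry [15, Appendix G]. The lower bound uses graphs of polynomials as nearly disjoint sets [16], and the round-by-round simulation argument of [8–10]. The new ingredients are a secant procedure that rebuilds the geometry of each element, and a hierarchical construction that fits a search of length $T$ into about $T^2$ elements.

Section 2 describes the method and Section 3 analyzes it. Section 4 constructs the worst-case problems. Section 5 gives the application to convex optimization, and Section 6 concludes.

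## 2. Motivation and algorithm description

Let $x_0$ be the starting point, $L$ a common Lipschitz constant of $M$ and the $F_i$, and $R$ a bound on the distance from $x_0$ to a solution. After translation and scaling, we assume in Sections 2 and 3 that $x_0=0$, $L=R=1$ and $0<\varepsilon\le1$. Write $\Pi_P$ for the projection onto $P$, and put

$$\mu=\Big(\frac{\varepsilon}{m+2}\Big)^2,\qquad \widetilde M(x)=M(x)+x-\Pi_P(x)+\mu x .$$

The mapping $\widetilde M+\sum_iA_i^\top F_i(A_i\,\cdot)$ is continuous and strongly monotone, so it has a unique zero $x^*$. The method searches for the points

$$p_i^*=(A_ix^*,F_i(A_ix^*))\in\Gamma_i,$$

where $\Gamma_i\subset\mathbb R^{2s}$ is the graph of $F_i$.

### 2.1. Frames and the block-diagonal model

For $p=(z,u)\in\mathbb R^s\times\mathbb R^s$, let $q(p)=z^\top u$, and let $q(p,p')$ be the associated symmetric bilinear form. Monotonicity of $F_i$ means that $q(p-p')\ge0$ for $p,p'\in\Gamma_i$.

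A *frame* is a linear isomorphism $p\mapsto(a(p),b(p))\in\mathbb R^s\times\mathbb R^s$ such that

$$q(p)=\|a(p)\|^2-\|b(p)\|^2 .$$

Its norm is $|p|=(\|a(p)\|^2+\|b(p)\|^2)^{1/2}$. The *standard frame* is $a=(z+u)/2$, $b=(z-u)/2$. In every frame,

$$\|b(p-p')\|\le\|a(p-p')\|,\qquad |p-p'|\le\sqrt2\,\|a(p-p')\|\qquad(p,p'\in\Gamma_i). \tag{2.1}$$

Each element has its own frame, whose index we suppress. On tuples $(p_1,\dots,p_m)$, the maps $a$ and $b$ act blockwise.

The form $q$ is positive definite on the $s$-dimensional subspace $\{b=0\}$. Hence this subspace contains no nonzero vector $(0,u)$, and it is the graph $u=B_iz$ of a matrix with positive definite symmetric part. The matrices $B_i$ serve as our Jacobian model.

Given points $g_i=(z_i,u_i)$, the *model step* solves the known strongly monotone equation

$$\widetilde M(x)+\sum_iA_i^\top\big[u_i+B_i(A_ix-z_i)\big]=0 \tag{2.2}$$

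and sets $\widehat g_i=(A_ix,\;u_i+B_i(A_ix-z_i))$. It uses no sweeps.

**Lemma 2.1.** *The model step satisfies*

$$\mu\|x-x^*\|^2+\|a(\widehat g-p^*)\|^2\le\|b(g-p^*)\|^2 .$$

*Proof.* Subtracting the equation for $x^*$ from (2.2) gives

$$\sum_iq(\widehat g_i-p_i^*)=-(x-x^*)^\top\big(\widetilde M(x)-\widetilde M(x^*)\big)\le-\mu\|x-x^*\|^2 .$$

Since $b(\widehat g)=b(g)$, the claim follows. ∎

Call a norm $N$ on $\mathbb R^{2s}$ *dominating* if $|q(p)|^{1/2}\le N(p)$ for all $p$. Convex combinations of dominating norms are dominating.

**Lemma 2.2.** *For every dominating norm $N$ there is a frame with $|p|\le\sqrt{2s}\,N(p)$ for all $p$.*

*Proof.* By John's theorem [17], there is a Euclidean norm $N'$ with $N\le N'\le\sqrt{2s}\,N$. Diagonalize $q$ in an $N'$-orthonormal basis. There are $s$ positive and $s$ negative eigenvalues, all of modulus at most one. Multiplying each coordinate by the square root of the corresponding modulus gives a frame with $|p|\le N'(p)$. ∎

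### 2.2. The algorithms

Set $\eta=1/(30\sqrt s)$, and let $k$ be the largest integer satisfying

$$2^k\le\Big(1+\frac{12k}{s\eta^4}\Big)^{2s}. \tag{2.3}$$

Then $k\ge1$ and $k=O(s\log 2s)$.

The method works in epochs. At the start of each epoch it has frames, centers $c_i\in\mathbb R^{2s}$ and a radius $\rho$ such that

$$\sum_i|p_i^*-c_i|\le\rho. \tag{2.4}$$

Put $\theta=\eta^2\rho/(26km)$. To *locate* a target $\alpha\in\mathbb R^s$ on $\Gamma_i$ means to find $g\in\Gamma_i$ with $\|a(g)-\alpha\|\le\eta^2\theta/4$. Lemma 3.2 shows how to do this with evaluations of $F_i$.

**Algorithm 1: Secant probing of one element.**

**Input.** An element, its frame, and a target $\alpha\in\mathbb R^s$.

1. Locate $\alpha$, obtaining $g_0$. Define the quadratic form $W(p)=\eta^2|p|^2$, and set $j=0$.
2. While some $p$ satisfies $q(p)>W(p)$, increase $j$ by one and locate $a(g_0)+\theta a(p)/\|a(p)\|$, obtaining $g_j$. Then set
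$$d_j=(g_j-g_0)/\theta,\qquad W\leftarrow W+8\eta^{-2}q(\,\cdot\,,d_j)^2 .$$
3. Set $g_l=g_0$ and $d_l=0$ for $j<l\le k$. Return
$$g_0,\qquad \bar g=\frac1{2k}\sum_{l=1}^k(g_0+g_l),\qquad N=(2W-q)^{1/2}.$$

For a nonempty compact convex set $S$ with support function $h_S$, the *Steiner point* is $\operatorname{st}(S)=\mathbb E[h_S(\xi)\xi]$, where $\xi$ is standard Gaussian. Integration by parts gives $\operatorname{st}(S)=\mathbb E\nabla h_S(\xi)\in S$.

**Algorithm 2: Block-diagonal method for (1.1)–(1.2).**

**Input.** Standard frames, $c_i=(0,F_i(0))$ and $\rho=m$.

**Step A.** If $\rho\le\mu/2$, take the model step from $c$, output $\Pi_P(x)$ and stop. Otherwise set $t=0$ and

$$S_0=\Big\{\alpha\in(\mathbb R^s)^m:\ \sum_i\|\alpha_i-a(c_i)\|\le\rho\Big\}.$$

**Step B.** Let $\alpha^t=\operatorname{st}(S_t)$. Run Algorithm 1 on all elements simultaneously, with targets $\alpha_i^t$. Denote the outputs by $g_i^t$, $\bar g_i^t$ and $N_i^t$.

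**Step C.** Take the model step from $\bar g^t$, obtaining $\widehat g^t$. Define the affine function

$$\ell_t(\alpha)=\|\alpha-a(\bar g^t)\|^2-\|\alpha-a(\widehat g^t)\|^2,$$

and put $S_{t+1}=\{\alpha\in S_t:\ell_t(\alpha)\ge4m\theta^2\}$. If $S_{t+1}\neq\emptyset$, increase $t$ by one and return to Step B.

**Step D.** Choose convex weights $\lambda_t$ with $\sum_t\lambda_t\ell_t\le4m\theta^2$ on $S_0$.

**Step E.** For each $i$, obtain a new frame by applying Lemma 2.2 to $\sum_t\lambda_tN_i^t$. Let the new center minimize

$$\varphi_i(p)=\sum_t\lambda_tN_i^t(p-g_i^t).$$

Halve $\rho$, update $\theta$, and return to Step A.

**Remark 2.3.** The sets $S_t$ need not contain $a(p^*)$ for $t\ge1$. Their only purpose is to produce the weights in Step D.

## 3. Analysis of convergence

**Assumption 3.1.** *The mapping $E$ has the form (1.2), and the following conditions hold.*

*(R1) The set $P$ is closed and convex, and (1.1) has a solution within distance $R$ of $x_0$.*

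*(R2) The mapping $M$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and $\|A_i\|\le1$ for all $i$.*

*(R3) Each $F_i$ is monotone and $L$-Lipschitz on $\mathbb R^s$.*

*The method knows $P$, $M$, the $A_i$, $x_0$, $L$ and $R$.*

This assumption is in force throughout the section, and all implied constants here are absolute.

**Lemma 3.2.** *Suppose that (2.4) holds and that the frame of element $i$ satisfies $|p|\le\kappa\|p\|$, with $\kappa\ge1$. Then any target with $\|\alpha-a(c_i)\|\le3\rho$ can be located with $O(s\log(2\kappa sm))$ evaluations of $F_i$.*

*Proof.* For $p=(z,u)$ and $p'=(u,z)$ we have $\|p\|^2/2=q(p,p')\le|p|\,|p'|$. Therefore $\|p\|\le2\kappa|p|$.

The subspace $\{a=0\}$ is a graph $u=-Dz$, on which $q=-|\cdot|^2$. Thus

$$z^\top Dz\ge(\|z\|^2+\|Dz\|^2)/(4\kappa^2).$$

Write the affine set $\{a=\alpha\}$ as $u=u_0-Dz$, and let $G(z)=F_i(z)+Dz-u_0$. This mapping is $1/(4\kappa^2)$-strongly monotone and $5\kappa^2$-Lipschitz. Moreover,

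$$\|a(z,F_i(z))-\alpha\|=\|a(0,G(z))\|\le\kappa\|G(z)\|.$$

Let $z^\circ$ be the zero of $G$, and put $p^\circ=(z^\circ,F_i(z^\circ))$. By (2.1), $|p^\circ-p_i^*|\le4\sqrt2\rho$. Hence $z^\circ$ is within distance $14\kappa\rho$ of the first component of $c_i$.

Start from the ball of radius $15\kappa\rho$ about that component. Repeatedly evaluate $G$ at the centroid $z$ of the current body, and retain the points $y$ with $G(z)^\top(y-z)\le0$. By Grünbaum's theorem [18], each cut retains at most a fraction $1-1/e$ of the volume.

Put $\varrho=\eta^2\theta/(400\kappa^7)$. Within $O(s\log(\kappa\rho/\varrho))=O(s\log(2\kappa sm))$ steps, either $G(z)=0$ or a point within distance $\varrho$ of $z^\circ$ is removed. At such a step,

$$\frac{\|G(z)\|^2}{100\kappa^6}\le\frac{\|z-z^\circ\|^2}{4\kappa^2}\le G(z)^\top(z-z^\circ)\le\varrho\|G(z)\|.$$

Thus $\kappa\|G(z)\|\le\eta^2\theta/4$, as required. ∎

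Every target used by Algorithm 2 is within $\rho+2\theta\le3\rho$ of $a(c_i)$, so Lemma 3.2 applies to it.

**Lemma 3.3.** *Algorithm 1 makes at most $k$ updates. Its output $N$ is a dominating norm with $N\le(2s)^{O(1)}|\cdot|$, and $\|a(\bar g)-\alpha\|\le\theta$. For every $p\in\Gamma_i$,*

$$N(p-g_0)\le2\eta\big(\|a(p)-\alpha\|+\theta\big)+\frac{4k}{\eta\theta}\big(q(p-\bar g)+2\theta^2\big). \tag{3.1}$$

*Proof.* Consider an update caused by a vector $p$, and write $X=\|a(p)\|$ and $Y=\|b(p)\|$. From $X^2-Y^2>\eta^2(X^2+Y^2)$ we get $X-Y\ge\eta^2(X+Y)/2$.

The vector $a(d_j)$ is within $\eta^2/4$ of $a(p)/X$. By (2.1), $\|b(d_j)\|\le\|a(d_j)\|\le1+\eta^2/4$. Therefore

$$q(p,d_j)\ge X-Y-\frac{\eta^2}4(X+Y)\ge\frac{X-Y}2 .$$

It follows that $8\eta^{-2}q(p,d_j)^2\ge X^2-Y^2>W(p)$. A positive rank-one update that doubles one value of a positive definite form at least doubles its determinant.

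We also have $|d_j|^2\le3$. In frame coordinates, the trace of $W$ after $j$ updates is therefore at most $2s\eta^2+24j\eta^{-2}$. The arithmetic–geometric mean inequality gives $2^j\le(1+12j/(s\eta^4))^{2s}$. Hence $j\le k$ by (2.3).

At termination $q\le W$. Thus $N^2\ge W\ge q$ and $N^2+q=2W\ge0$, so $N$ is a dominating norm. The trace bound gives the stated upper bound on $N$. Also,

$$\|a(\bar g)-\alpha\|\le\frac{\eta^2\theta}4+\frac\theta2\Big(1+\frac{\eta^2}4\Big)\le\theta .$$

Now let $p\in\Gamma_i$ and $v=p-g_0$. Since $q(v)\ge0$, inequality (2.1) gives

$$N(v)\le\sqrt{2W(v)}\le2\eta\|a(v)\|+\frac4\eta\sum_{j=1}^k|q(v,d_j)|. \tag{3.2}$$

Put $e_j=q(p-g_j)\ge0$. We have $e_j=e_0-2\theta q(v,d_j)+\theta^2q(d_j)$ and $0\le q(d_j)\le2$. Consequently,

$$\sum_{j=1}^k|q(v,d_j)|\le\frac k\theta(\bar e+\theta^2),\qquad \bar e=\frac1{2k}\sum_{j=1}^k(e_0+e_j).$$

Let $g$ be distributed according to the weights that define $\bar g$. Then $\bar e=q(p-\bar g)+\mathbb E\,q(g-\bar g)$, and

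$$\mathbb E\,q(g-\bar g)\le\mathbb E\|a(g-\bar g)\|^2\le\mathbb E\|a(g-g_0)\|^2\le\theta^2 .$$

Substituting these estimates in (3.2) proves (3.1). ∎

**Lemma 3.4.** *An epoch executes Step B at most $O(s^{3/2}k\sqrt m\,\log(2sm))$ times.*

*Proof.* Put $\Delta=\sqrt m\,\theta$. Every point of $S_{t+1}$ is at distance at least $2\Delta$ from $a(\bar g^t)$. By Lemma 3.3, $\|a(\bar g^t)-\alpha^t\|\le\Delta$. Hence $\|\alpha^{t+1}-\alpha^t\|\ge\Delta$ whenever $S_{t+1}$ is nonempty.

Translate the sets so that $S_0$ is centered at zero. Then $|h_{S_t}(\xi)|\le\rho\max_i\|\xi_i\|$, and

$$w:=\rho\big(\mathbb E\max_i\|\xi_i\|^2\big)^{1/2}=O\big(\rho\sqrt{s+\log m}\big).$$

The functions $\phi_t=h_{S_t}-h_{S_{t+1}}$ are nonnegative. They satisfy $\mathbb E\phi_t^2\le4w^2$ and $\sum_t\mathbb E\phi_t\le2w$.

Let $v$ be the unit vector in the direction of $\alpha^t-\alpha^{t+1}$. For $\tau>0$, the Cauchy–Schwarz inequality and the Gaussian tail bound give

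$$\Delta\le\mathbb E[\phi_t\,v^\top\xi]\le\tau\,\mathbb E\phi_t+\mathbb E[\phi_t(v^\top\xi-\tau)_+]\le\tau\,\mathbb E\phi_t+2we^{-\tau^2/4}.$$

With $\tau=2\sqrt{\log(4w/\Delta)}$, we obtain $\mathbb E\phi_t\ge\Delta/(2\tau)$. The number of steps is therefore at most $1+4\tau w/\Delta$. Finally, $\rho/\Delta=26k\sqrt m/\eta^2=O(sk\sqrt m)$. ∎

**Lemma 3.5.** *The weights in Step D exist. If (2.4) holds at the start of an epoch, then it holds after Step E.*

*Proof.* The last set is empty, so $\min_t\ell_t<4m\theta^2$ on $S_0$. The minimax theorem supplies the weights.

By Lemma 2.1,

$$\sum_iq(p_i^*-\bar g_i^t)=\|a(p^*-\bar g^t)\|^2-\|b(p^*-\bar g^t)\|^2\le\ell_t(a(p^*)).$$

Both $a(p^*)$ and $\alpha^t$ lie in $S_0$. Apply (3.1) to $p_i^*$, sum over $i$, and average over $t$. This gives

$$\sum_i\varphi_i(p_i^*)\le2\eta(2\rho+m\theta)+\frac{24km\theta}\eta\le4\eta\rho+\frac{26km\theta}\eta=5\eta\rho .$$

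Let $c_i'$ be the new center. The triangle inequality and the choice of $c_i'$ yield

$$\sum_t\lambda_tN_i^t(p_i^*-c_i')\le\varphi_i(p_i^*)+\varphi_i(c_i')\le2\varphi_i(p_i^*).$$

In the new frames, therefore, $\sum_i|p_i^*-c_i'|\le10\sqrt{2s}\,\eta\rho\le\rho/2$. ∎

**Lemma 3.6.** *If (2.4) holds with $\rho\le\mu/2$, then the output of Step A has residual at most $\varepsilon$.*

*Proof.* Let $\bar x$ solve (1.1) with $\|\bar x\|\le1$, and put $d=\operatorname{dist}(x^*,P)$. Monotonicity and the projection inequality give

$$0\le E(x^*)^\top(x^*-\bar x)\le-d^2-\mu\,(x^*)^\top(x^*-\bar x).$$

Thus $\|x^*\|\le1$ and $d\le\sqrt\mu/2$. It follows that $\|E(x^*)\|\le d+\mu\le\sqrt\mu$.

By Lemma 2.1, the last model step satisfies $\|x-x^*\|\le\rho/\sqrt\mu\le\sqrt\mu/2$. Hence $\|\Pi_P(x)-x^*\|\le\sqrt\mu$. Since $E$ is $(m+1)$-Lipschitz, the residual is at most $(m+2)\sqrt\mu=\varepsilon$. ∎

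**Theorem 3.7.** *Under Assumption 3.1, let $0<\varepsilon\le LR$. Algorithm 2 returns $x\in P$ with $\|E(x)\|\le\varepsilon$ after*

$$O\Big(s^5\sqrt m\,\log^3\frac{2smLR}\varepsilon\Big)$$

*sweeps.*

*Proof.* Let $\Lambda=\log(2smLR/\varepsilon)$, and normalize as in Section 2. The bound $\|x^*\|\le1$ gives $|p_i^*-c_i|\le1$ initially, so (2.4) holds with $\rho=m$. By Lemmas 3.5 and 3.6, the method stops correctly after $O(\Lambda)$ epochs.

By Lemmas 2.2 and 3.3, each epoch enlarges the frame norms by a factor of at most $(2s)^{O(1)}$. Thus Lemma 3.2 always applies with $\log\kappa=O(\Lambda\log2s)$.

Step B locates at most $k+1$ targets per element, and each sweep serves all elements. It therefore costs $O(ks\Lambda\log2s)$ sweeps. By Lemma 3.4, the total is

$$O\big(s^{5/2}k^2\log(2s)\sqrt m\,\Lambda^3\big)=O\big(s^5\sqrt m\,\Lambda^3\big).\qquad∎$$

## 4. Worst-case problems

We now take $M=0$ and $x=(x_1,\dots,x_m)\in(\mathbb R^s)^m$. Each instance, indexed by $\sigma$, has the form

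$$f_\sigma(x)=\frac12\sum_i\operatorname{dist}(x_i,C_i^\sigma)^2,\qquad E_\sigma=\nabla f_\sigma,\qquad F_i=I-\Pi_{C_i^\sigma}, \tag{4.1}$$

with closed convex sets $C_i^\sigma$. These elements are monotone and $1$-Lipschitz.

We allow any *local oracle*, meaning an oracle that gives the same answer at $x$ for any two functions that agree near $x$. It may return $f_\sigma$, $E_\sigma$, generalized Jacobians and all derivatives that exist.

An instance hides a sequence of $T$ secrets. Reading a secret requires a query in a narrow direction, which depends on the preceding secret. To keep $m$ small, many possible sequences must share the same elements. The difficulty is to arrange this sharing so that no convex combination of wrong candidates solves the equation.

### 4.1. Construction

Fix $\delta\in(0,1/2)$ and an integer $\beta\ge0$. Put

$$h=\lceil2/\delta\rceil,\qquad e=(\beta+3)(2h+2),\qquad r=he,\qquad s=4hr+1 .$$

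Thus $s=O((\beta+1)\delta^{-3})$. In the rest of this section, $m$ is sufficiently large and implied constants may depend on $\delta$ and $\beta$.

Let $Q$ be the largest power of two with $Q^{2h+2}\le m$, and let $\mathbb F$ be the field with $Q$ elements. Put $\nu=e\log_2Q$, and identify $\mathbb F^e$ with $\{0,1\}^\nu$. Fix a set $\mathcal A\subset\mathbb F$ of size $K=\lfloor Q^{1-2/h}\rfloor$.

**The tree.** The nodes are the words over $\mathcal A$ of length at most $h$. List them in depth-first preorder as $w_0,w_1,\dots,w_T$, where $w_0$ is the root. Then $K^h\le T\le2K^h$, and so

$$T=\Omega\big(m^{1/2-3/(2h+2)}\big),\qquad T>m^{1/2-\delta}. \tag{4.2}$$

An instance $\sigma$ assigns a *secret* $\sigma(w)\in\mathbb F^e$ to each nonroot node. Its bits are denoted by $\sigma_j(w)$. We set $\sigma(w_0)=0$.

Identify a list of at most $h$ secrets with the polynomial over $\mathbb F$, of degree less than $r$, that has their entries as coefficients. For a nonroot node $w$, define three objects.

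- The *history* $H_\sigma(w)$ lists the secrets on the path to $w$, excluding the root and including $w$.
- The *address* $D_\sigma(w)$ is the same list, with $\sigma(w)$ replaced by the secret of the node that precedes $w$ in preorder.
- The *label* $J_\sigma(w)$ is empty at depth one. For a child $wc$ of $w$, it is
$$J_\sigma(wc)=\big(J_\sigma(w),\,H_\sigma(w)(c)\big).$$

At a given node, the address determines the label.

**The blocks.** There is one block for every tuple $(w,j,y,J,c,c')$. Here $w$ is a nonroot node, $1\le j\le\nu$, $y\in\{0,1\}$, $J\in\mathbb F^{|w|-1}$ and $c,c'\in\mathbb F$. The number of tuples is at most

$$2T\nu Q^{h+1}\le4\nu Q^{2h+1}\le m.$$

Add unused blocks to reach exactly $m$. Define

$$I_\sigma(w,j,y)=\big\{(w,j,y,J_\sigma(w),c,D_\sigma(w)(c)):c\in\mathbb F\big\}.$$

Call the blocks in $I_\sigma(w,j,\sigma_j(w))$ *occupied*, and those in $I_\sigma(w,j,1-\sigma_j(w))$ *cut*. No block is both occupied and cut.

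**The directions.** Put $g=2hr$ and $Z=\lceil Q^{1/(2h)}\rceil$. Since $Z^g\ge Q^r$, we can assign distinct digit strings $(n_1,\dots,n_g)\in\{0,\dots,Z-1\}^g$ to the polynomials $D$ of degree less than $r$. Define the unit vectors

$$v_D=g^{-1/2}\big(\cos(2\pi n_l/Z),\ \sin(2\pi n_l/Z)\big)_{l\le g}\in\mathbb R^{s-1}.$$

Their mutual distances are at least $4/(Z\sqrt g)$. With $\gamma=2/(gZ^2)$, the open cones

$$U_D=\{z\in\mathbb R^{s-1}:v_D^\top z>(1-\gamma)\|z\|\}$$

are therefore pairwise disjoint. Since $\gamma=\Omega(Q^{-1/h})$ and $\nu=O(\log Q)$, we also have

$$\gamma Q\ge2\nu hr^{h+1}K+1. \tag{4.3}$$

**The equation.** Write each block as $x_i=(z_i,t_i)\in\mathbb R^{s-1}\times\mathbb R$. Let $C=\{(z,t):\|z\|\le t\}$ and $\zeta=1/(40m)$. For a block $i$ belonging to node $w$, put $v_i^\sigma=v_{D_\sigma(w)}$. Define

$$C_i^\sigma=\begin{cases}\{(z,t)\in C:(v_i^\sigma)^\top z-(1-\gamma)t\le\zeta\},&i\text{ cut},\\ C,&\text{otherwise}.\end{cases}$$

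Let $x_i^\sigma=(v_i^\sigma,1)$ on occupied blocks and $x_i^\sigma=0$ elsewhere. Then $E_\sigma(x^\sigma)=0$.

The constraint set is the same for all instances:

$$P=\operatorname{conv}\{x^\sigma:\sigma\text{ is an instance}\}.$$

Its diameter is at most $2\sqrt m$. Assumption 3.1 thus holds with $L=1$, $R=2\sqrt m$ and any fixed $x_0\in P$.

### 4.2. An approximate solution determines all secrets

Define the linear functional

$$\Psi_\sigma(x)=\sum_{i\text{ cut in }\sigma}\big[(v_i^\sigma)^\top z_i-(1-\gamma)t_i\big].$$

**Lemma 4.1.** *We have $\Psi_\sigma(x^\sigma)=0$, and $\Psi_\sigma(x^{\sigma'})\ge1$ whenever $\sigma'\ne\sigma$.*

*Proof.* The first claim is immediate. For the second, only blocks that are cut in $\sigma$ and occupied in $\sigma'$ contribute. Such blocks can belong to a node $w$ only if

$$\sigma(w)\ne\sigma'(w),\qquad J_\sigma(w)=J_{\sigma'}(w).$$

Call a node with these two properties a *conflict* if its two addresses agree, and a *collision* otherwise.

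At a conflict, each differing bit gives $Q$ contributing blocks, and each of them contributes $\gamma$. The node contributes at least $\gamma Q$.

At a collision, the two address polynomials agree at fewer than $r$ points. There are at most $\nu r$ contributing blocks, and each contributes at least $-2$.

Let $n_+$ and $n_-$ be the numbers of conflicts and collisions. We claim that

$$n_+\ge1,\qquad n_-\le hKr^h\,n_+. \tag{4.4}$$

Call a node *leading* if its two secrets differ but those of all its proper ancestors agree. At least one leading node exists, and every collision lies in the subtree of a leading node.

Throughout such a subtree, the two history polynomials differ. A child $wc$ can have equal labels only if $w$ has equal labels and $H_\sigma(w)(c)=H_{\sigma'}(w)(c)$. Fewer than $r$ values of $c$ satisfy this equation. The subtree therefore contains at most $1+r+\dots+r^{h-1}\le r^h$ collisions.

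Now let $u$ be the parent of a leading node, possibly the root. The secrets agree at $u$ and at all its ancestors. Let $w$ be the first node of the subtree of $u$, in preorder, at which they differ. The secrets agree at the predecessor of $w$ and at every proper ancestor of $w$. Hence the addresses and labels of $w$ agree, so $w$ is a conflict.

Thus every parent of a leading node is a proper ancestor of a conflict. There are at most $hn_+$ such parents, and hence at most $hKn_+$ leading nodes. This proves (4.4).

By (4.3) and (4.4),

$$\Psi_\sigma(x^{\sigma'})\ge\gamma Qn_+-2\nu rn_-\ge n_+\ge1.\qquad∎$$

**Lemma 4.2.** *A point $x\in P$ satisfies $\|E_\sigma(x)\|\le1/(3\sqrt m)$ for at most one $\sigma$.*

*Proof.* Fix a representation $x=\sum_{\sigma'}\lambda_{\sigma'}x^{\sigma'}$ as a convex combination. Each summand of $\Psi_\sigma$ is $\sqrt2$-Lipschitz and is at most $\zeta$ on $C_i^\sigma$. If the residual bound holds, Lemma 4.1 gives

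$$1-\lambda_\sigma\le\Psi_\sigma(x)\le m\zeta+\sqrt{2m}\,\|E_\sigma(x)\|\le\frac1{40}+\frac{\sqrt2}3<\frac12 .$$

At most one weight can exceed $1/2$. ∎

### 4.3. The lower bound

**Theorem 4.3.** *Fix $\delta\in(0,1/2)$ and an integer $\beta\ge0$, and let $s$ be as in Section 4.1. For sufficiently large $m$, consider any randomized method that uses at most $m^{1/2-\delta}$ rounds, each with at most $m^\beta$ queries to a local oracle at arbitrary points. For uniformly random $\sigma$, the probability that it returns*

$$x\in P\quad\text{with}\quad\|E_\sigma(x)\|\le\frac1{3\sqrt m}=\frac{LR}{6m}$$

*is $O(1/m)$.*

*Proof.* Fix the method's random choices. Let $N=\lfloor m^{1/2-\delta}\rfloor$, so that $N<T$ by (4.2).

Define $f_\sigma^{(j)}$ as in (4.1), but retain only the cuts belonging to $w_1,\dots,w_j$. This function depends only on the first $j$ secrets. Consider a simulated run in which round $j$ is answered using $f_\sigma^{(j)}$. Its queries in round $j$ depend only on the first $j-1$ secrets.

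Call a query in round $j$ *premature* if $z_i\in U_{D_\sigma(w_l)}$ for some $l>j$ and some block $i$ belonging to $w_l$. The address $D_\sigma(w_l)$ contains $\sigma(w_{l-1})$ in a fixed position. That secret is uniform and independent of the query. Since $z_i$ lies in at most one cone $U_D$, each block causes this event with probability at most $Q^{-e}$. The probability of any premature query is therefore at most $Nm^{\beta+1}Q^{-e}$.

Suppose that $z\notin U_D$. The projection of $(z,t)$ onto $C$ has the form $(\lambda z,t')$ with $\lambda\ge0$. It satisfies

$$v_D^\top(\lambda z)-(1-\gamma)t'\le0<\zeta .$$

By continuity, the projections of all nearby points also satisfy the cut. Adding this cut thus leaves the distance function unchanged near $(z,t)$.

It follows that $f_\sigma=f_\sigma^{(j)}$ near every query of round $j$ that is not premature. If no simulated query is premature, the real and simulated runs coincide, by induction on the rounds.

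The simulated output is independent of $\sigma(w_T)$. By Lemma 4.2, it is successful with probability at most $Q^{-e}$. Since $Q^e=\Omega(m^{\beta+3})$, the real success probability is at most

$$(Nm^{\beta+1}+1)Q^{-e}=O(1/m).$$

Averaging over the method's random choices completes the proof. ∎

**Corollary 4.4.** *Suppose that, as $m\to\infty$,*

$$s\to\infty,\qquad s=m^{o(1)},\qquad 6m\le LR/\varepsilon\le\exp(m^{o(1)}).$$

*Then the worst-case number of sweeps needed under Assumption 3.1 is $m^{1/2+o(1)}$. This holds for deterministic methods and for randomized methods with success probability at least $1/2$.*

*Proof.* The upper bound is Theorem 3.7. For the lower bound, apply Theorem 4.3 with $\beta=0$ and any fixed $\delta$. Rescale the instances, and enlarge their elements with unused coordinates. ∎

**Remark 4.5.** The hardness does not come from an intractable constraint. The address and secret of a node determine its part of $x^\sigma$ and the address of the next node. Linear optimization over $P$ is therefore a shortest-path problem in a layered graph with at most $TQ^{r+e}$ arcs. For fixed $\delta$ and $\beta$, this number is polynomial in $m$.

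## 5. Application to decomposable convex optimization

The hard mappings are gradients, so the lower bound also applies to minimization.

**Corollary 5.1.** *With the parameters and query budget of Theorem 4.3, each of the following tasks has success probability $O(1/m)$.*

*(i) Minimize the block-separable smooth convex function $f_\sigma$ over the known polytope $P$, to within $1/(18m)$.*

*(ii) Find any $x\in\mathbb R^{sm}$ with $\|\nabla\widetilde f_\sigma(x)\|\le m^{-3/2}/54$, where $\widetilde f_\sigma=f_\sigma+\frac12\operatorname{dist}(\cdot,P)^2$.*

*Proof.* Part (i) follows from $\min_Pf_\sigma=0$ and $f_\sigma=\frac12\|E_\sigma\|^2$.

For (ii), put $d^2=2\widetilde f_\sigma(x)$. The projection inequalities and the bound on the diameter of $P$ give

$$d^2\le\nabla\widetilde f_\sigma(x)^\top(x-x^\sigma)\le\frac{d+2\sqrt m}{54m^{3/2}}.$$

This forces $d\le1$, and then $d^2\le1/(18m)$. Hence

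$$\|E_\sigma(\Pi_P(x))\|\le\|E_\sigma(x)\|+\operatorname{dist}(x,P)\le\sqrt2\,d\le\frac1{3\sqrt m}.$$

The added term in $\widetilde f_\sigma$ is known, so Theorem 4.3 applies. ∎

Thus, although a nearly linear total number of element queries suffices in the setting of [6], the queries cannot in general be arranged in few rounds when a known polytope couples the elements. This remains true with polynomially many queries per element in each round.

## 6. Conclusions, limitations, and future work

For monotone equations with $m$ small unknown monotone elements, block-diagonal models reduce the dependence on conditioning and accuracy to logarithmic factors. The cost is about $\sqrt m$ sweeps. No method achieves a smaller exponent for all bounded element sizes, even with randomization, derivatives and polynomially many parallel queries.

**Limitations and outlook:** The results count evaluations. Algorithm 2 treats centroids, Steiner points, John ellipsoids and model equations as exactly computable, and we make no claim about its running time. Every element must be monotone, and overlapping elements must be separately evaluable. The lower bound uses a dense known coupling, and its element size grows as $\delta$ decreases.

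For a fixed large $s$, our bounds place the optimal exponent between $1/2-O(s^{-1/3})$ and $1/2$. They do not determine its exact value. They also do not decide whether the square-root bound extends to sparse monotone mappings that have no decomposition into small monotone elements.
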